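# Ordering the Arguments of a Debate: How Much Ambiguity Is Unavoidable?

Claude

*Autonomous unpublished manuscript*

## Abstract

An argumentation framework can be built by adding its arguments one at a time. We ask whether a framework with few extensions can always be built in an order that keeps the number of extensions small. We consider finite frameworks without self-attacks, under the preferred and the stable semantics. The answer is negative, and we determine the worst case up to the constant in the second-order term of the exponent. For all large $n$, some framework with $n$ arguments and a unique extension passes through $3^{n/3-O(\sqrt n)}$ extensions in every order. No framework with $n$ arguments has more than $3^{n/3}$. Conversely, a greedy order discards at most $3^{n/3-\Omega(\sqrt n)}$ extensions in total, on every framework. Without odd-length cycles, the worst case is $2^{n/2-\Theta(\sqrt n)}$ discarded extensions. It is reached with two final extensions, whereas with one final extension nothing need be discarded. Adding $o(n)$ arguments at a time does not lower the bases $3^{1/3}$ and $2^{1/2}$.

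## 1. Introduction

In the theory of Dung (1995), the outcome of a debate is the set of extensions of an attack graph. Cayrol, Dupin de Saint-Cyr, and Lagasquie-Schiex (2010) classify the effects that one additional argument can have on this outcome. An addition is *questioning* if it leaves at least two extensions and more than before. It is *restrictive* if it leaves at least two but fewer than before. It is *decisive* if it leaves a unique non-empty extension where this was not already the case. It satisfies *Monotony* if each old extension is included in a new one.

These authors suggest two applications. The extensions could be computed by updating them after each addition. Also, an arbitrator could keep a debate focused by admitting only suitable arguments.

An arbitrator who must eventually hear every argument cannot affect the final outcome. She controls only the order, which we call the *agenda*. This raises the following question: **if a debate ends with a unique extension, can it be scheduled so that there are few extensions at every stage?** A positive answer would also mean that, given the right order, updating the extensions never requires a long list.

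We show that the answer is negative, and we measure by how much. For finite frameworks with $n$ arguments and no self-attacks, under the preferred or the stable semantics, we prove the following.

- For large $n$, there is a framework with a unique extension in which the removal of *any* argument leaves at least $3^{(n-33\sqrt n)/3}$ extensions. Whoever speaks last makes a decisive change from that many extensions to one.
- The order of magnitude $\sqrt n$ is exact. Every framework has an agenda, computable in polynomial time, along which at most $n^2\,3^{(n-\sqrt n/4)/3}$ extensions are discarded.
- Odd-length cycles are not the cause. Without them, both statements hold with $2^{1/2}$ in place of $3^{1/3}$ and with two final extensions in place of one.
- The obstacle persists when several arguments may be added at once.

Section 2 fixes the notation. Section 3 defines agendas and gives their elementary properties. Section 4 contains the main results, and Section 5 compares them with earlier work. The proofs are in Appendix A.

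## 2. Basic Concepts

**Definition 1 (Framework)** *A framework $\mathcal G=\langle\mathbf A,\mathbf R\rangle$ consists of a finite, possibly empty, set $\mathbf A$ of arguments and an irreflexive attack relation $\mathbf R$ on $\mathbf A$.*

Self-attacks are excluded because the addition operation of Cayrol et al. (2010) cannot create them. We write $\mathcal G-U$ for the framework induced on $\mathbf A\setminus U$, and $\mathcal G-Z$ when $U=\{Z\}$.

Two arguments are *in conflict* if one attacks the other. This defines the undirected *conflict graph*. The set $N[X]$ consists of $X$ and its neighbours in that graph. An attack of $X$ on $Y$ is *one-way* if $Y$ does not attack $X$.

**Definition 2 (Semantics)** *A set $\mathcal S\subseteq\mathbf A$ is* conflict-free *if no two of its members are in conflict. A conflict-free set is* admissible *if it attacks every attacker of its members, and* stable *if it attacks every argument outside it. The* preferred *extensions are the maximal admissible sets. The* grounded *extension is obtained from $\varnothing$ by repeatedly adding the arguments all of whose attackers are attacked by the current set.*

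The following facts are standard (Dung, 1995; see also Cayrol et al., 2010, Propositions 1 and 2).

**Proposition 1** *Every admissible set is included in a preferred extension. The grounded extension is admissible and is included in every preferred extension. Stable extensions are preferred, and the converse holds when there is no odd-length cycle.*

From now on, one of the preferred and stable semantics is fixed, and **every result holds for either choice**. We write $e(\mathcal G)$ for the number of extensions and $\mathrm{pr}(\mathcal G)$ for the number of preferred extensions. Thus $e(\mathcal G)\le \mathrm{pr}(\mathcal G)$.

We treat two classes together. Let $\mathcal C_3$ be the class of all frameworks, and $\mathcal C_2$ the class of those without directed cycles of odd length. When $b\in\{2,3\}$ is given, we put
$$\beta=b^{1/b}.$$

## 3. Agendas

### 3.1 Definition

**Definition 3 (Agenda, width, loss)** *An* agenda *for $\mathcal G$ is an ordering $Z_1,\dots,Z_n$ of its arguments. Let $\mathcal G_i$ be the framework induced on $\{Z_1,\dots,Z_i\}$.*

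- *The* width *of the agenda is $\max_i e(\mathcal G_i)$.*
- *An extension of $\mathcal G_{i-1}$ is* discarded *at step $i$ if no extension of $\mathcal G_i$ includes it.*
- *The* loss *of the agenda is the total number of extensions discarded in all steps.*

*We denote by $w(\mathcal G)$ and $\ell(\mathcal G)$ the least width and the least loss of an agenda for $\mathcal G$.*

A step satisfies Monotony exactly when it discards nothing. We allow a step to add an argument that does not yet interact with any other. The lower bounds below hold a fortiori if such steps are forbidden.

**Example 1** *Take $t$ disjoint triples, with all attacks inside each triple, and an unattacked argument $Z$ that attacks everything else. The only extension is $\{Z\}$. If $Z$ comes last, the width and the loss are $3^t$. If $Z$ comes first, the width is $1$ and the loss is $0$.*

**Example 2** *In a directed cycle of length three, the last step discards the only extension, whatever the agenda. So $\ell(\mathcal G)=1$.*

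### 3.2 Connections between Width and Loss

**Proposition 2**

1. *If an extension of $\mathcal G-Z$ is discarded when $Z$ is added, then $Z$ has a one-way attack on one of its members.*
2. *The width of an agenda is at most $e(\mathcal G)$ plus its loss.*

In particular, if all attacks are mutual, every agenda has loss $0$ and width $e(\mathcal G)$. Here is another favourable case.

**Proposition 3** *If $\mathcal G\in\mathcal C_2$ and $e(\mathcal G)=1$, then $w(\mathcal G)=1$ and $\ell(\mathcal G)=0$.*

In every framework, the arbitrator can also keep the questioning changes mild.

**Proposition 4** *Every framework has an agenda with $e(\mathcal G_i)\le 2\,e(\mathcal G_{i-1})$ for all $i$.*

So ambiguity can always be introduced gradually. The next section shows that it cannot always be removed gradually.

## 4. The Best Agenda in the Worst Case

### 4.1 An Agenda for Every Framework

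Let $\mu(\mathcal G)$ be the largest number of one-way attacks with pairwise disjoint endpoints. Each of these attacks lowers the classical bound on the number of extensions by a constant factor.

**Proposition 5** *If $\mathcal G\in\mathcal C_b$ has $n$ arguments, then $\mathrm{pr}(\mathcal G)\le\beta^{\,n-\mu(\mathcal G)/16}$.*

**Definition 4 (Greedy agenda)** *For an argument $Z$ of $\mathcal G$, let*
$$\lambda(Z)=\min\{\,|N[Y]| : Z\text{ has a one-way attack on }Y\,\},$$
*with $\min\varnothing=\infty$. A* greedy agenda *ends with an argument $Z$ that maximizes $\lambda$, and begins with a greedy agenda for $\mathcal G-Z$.*

A greedy agenda is computable in polynomial time. It works for the following reason. If the one-way targets of $Z$ have many neighbours, few extensions contain them. If every argument has a one-way target with few neighbours, then $\mu(\mathcal G)$ is large and there are few extensions anyway.

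**Proposition 6 (Upper bound)** *If $\mathcal G\in\mathcal C_b$ has $n\ge1$ arguments, every greedy agenda has loss at most $n^2\beta^{\,n-\sqrt n/4}$. Hence*
$$w(\mathcal G)\le e(\mathcal G)+n^2\beta^{\,n-\sqrt n/4}.$$

### 4.2 Frameworks That Defeat Every Agenda

**Proposition 7 (Lower bound)** *Let $b\in\{2,3\}$ and let $n$ be sufficiently large. There is a framework $\mathcal G\in\mathcal C_b$ with $n$ arguments such that:*

1. *$\mathcal G$ has exactly one extension if $b=3$ and exactly two if $b=2$, and they are non-empty;*
2. *$e(\mathcal G-Z)\ge\beta^{\,n-33\sqrt n}$ for every argument $Z$.*

In these frameworks, the last change of every agenda is decisive if $b=3$ and restrictive if $b=2$.

The construction starts from the triples of Example 1, or from mutually attacking pairs when $b=2$. Each argument is given an address, made of a row and a column of a board. Rows and columns are themselves represented by arguments, called selectors. The selectors of an address behave as an objection that the argument at this address has not been heard.

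If that argument is absent, the objection extends to a stable extension in many ways. If it is present, it defeats the objection. Since a selector might be the last argument to be heard, selectors need addresses too, so we use several boards that hold one another's selectors.

**Definition 5 (Board framework)** *Fix $b\in\{2,3\}$ and integers $k\ge2$, $m\ge8$, $s\ge1$ and $n$ with*
$$s(m-7)^2\ \ge\ n\ \ge\ 8sm+32k+5. \tag{1}$$

**Sides.** *If $b=3$, there is one side, and any two distinct arguments are called* opposite. *If $b=2$, there are two sides, and two arguments are* opposite *when they are on different sides.*

**Boards.** *A board of order $h$ is an $h\times h$ array of cells. Its rows and columns are its* lines. *There are $k+1$ levels, numbered modulo $k+1$. Level $0$ has $s$ boards of order $m$. For $1\le j\le k$, level $j$ has one board of order $m_j=\max(8,\lceil sm/2^j\rceil)$.*

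**Arguments.** *There are $n$ arguments, of three kinds.*

- *Each line has one* selector *on each side. The level of a selector is the level of its line.*
- *There are at most five* guards. *Each is a* row guard *or a* column guard, *and each side has a guard of each type. If $b=3$, one guard is called the* chief.
- *The remaining* block arguments *form $t$ disjoint* blocks *of size $b$. The members of a block are pairwise opposite and are called* mates.

*Selectors and guards are called* controls.

**Placement.** *Each argument is placed in a cell, with at most one argument per cell, so that:*

- **(P1)** *for $0\le j<k$, the selectors of level $j$ are placed on level $j+1$, at most eight in each row, and all other arguments are placed on level $0$;*
- **(P2)** *a guard is alone in its row and in its column;*
- **(P3)** *mates share neither a row nor a column.*

**Attacks.** *Only opposite arguments attack each other. Subject to this restriction, the attacks are exactly the following.*

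- **(R1)** *A guard attacks every argument other than the chief.*
- **(R2)** *A block argument attacks its mates and the selectors of the column on which it is placed.*
- **(R3)** *A selector of a line $L$ attacks every control $Y$, except when:*
  - *(a) $Y$ is placed on $L$; or*
  - *(b) $Y$ is a selector of $L$, or of a line that crosses $L$ in an occupied cell; or*
  - *(c) $L$ is a row and $Y$ a row guard, or $L$ is a column and $Y$ a column guard.*
- **(R4)** *A selector of a row $r$ attacks the members of a set $K(r)$ of block arguments.*

*In the* basic *version, $K(r)$ is the set of block arguments that attack, by (R2), some argument placed on $r$. In the* robust *version, $K(r)$ also contains the block arguments placed on the board of $r$ but not on $r$.*

Proposition 7 uses the basic version with three boards, each of order $O(\sqrt n)$.

### 4.3 Adding Several Arguments at Once

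One might hope to skip the ambiguous stage by admitting the last few arguments together. The robust version rules this out.

**Proposition 8** *Let $b\in\{2,3\}$, let $n$ be sufficiently large, and let $2\le k\le n/35$. There is a framework $\mathcal G\in\mathcal C_b$ with $n$ arguments that satisfies item 1 of Proposition 7, and such that*
$$e(\mathcal G-U)\ \ge\ \beta^{\,n-35k-12n^{2/3}}\qquad\text{whenever } 1\le|U|\le k.$$

Any presentation of this framework in batches of at most $k$ arguments reaches that many extensions just before its last batch. Conversely, in any framework of $\mathcal C_b$, a last batch of size $k$ keeps all earlier stages at or below $\beta^{n-k}$ extensions, by Proposition 5. So the worst case for these earlier stages is $\beta^{\,n-\Theta(k)}$ when $n^{2/3}\le k\le n/35$.

### 4.4 Synthesis of the Results

**Corollary 1** *The largest values of $\ell(\mathcal G)$ and $w(\mathcal G)$ over frameworks with $n$ arguments are as given in Table 1. The entries for $\ell$ in its first two rows remain valid without the restriction on the number of extensions.*

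| Frameworks | Largest $\ell(\mathcal G)$ | Largest $w(\mathcal G)$ |
|---|---|---|
| one extension | $3^{n/3-\Theta(\sqrt n)}$ | $3^{n/3-\Theta(\sqrt n)}$ |
| no odd-length cycle, two extensions | $2^{n/2-\Theta(\sqrt n)}$ | $2^{n/2-\Theta(\sqrt n)}$ |
| no odd-length cycle, one extension | $0$ | $1$ |

Table 1: The best agenda in the worst case (preferred or stable semantics, no self-attacks)

## 5. Discussion and Future Works

Cayrol et al. (2010) study a single given addition, as do Baumann and Ulbricht (2021) in their analysis of attackers and supporters. Item 1 of Proposition 2 is a slight variant of Propositions 15 and 19 of Cayrol et al. To our knowledge, the number of intermediate extensions has not previously been optimized over all orders of addition.

The bound $3^{n/3}$ is due to Moon and Moser (1965) for maximal independent sets. It was transferred to argumentation by Baumann and Strass (2014) and by Dunne, Dvořák, Linsbichler, and Woltran (2015). Hujter and Tuza (1993) proved the bound $2^{n/2}$ for triangle-free graphs. Our blocks are the extremal examples for these two bounds. Those examples have loss $0$ in every order. Proposition 7 shows that nearly as many extensions can be forced, in every order, on the way to an outcome with only one or two.

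Proposition 5 is a stability statement in the spirit of Kahn and Park (2020). Its proof uses the classical branching that they also use, together with the recurrences for paths and cycles (see Füredi, 1987). Their theorems concern undirected graphs, whereas ours takes the direction of attacks into account. Gaspers and Li (2019) bound the number of preferred extensions in terms of the number of arguments that lie on mutual attacks. Their bounds give no gain when every argument lies on one, a case that Proposition 6 must cover.

The idea of a lower bound valid for every insertion order comes from other enumeration problems. Bremner (1999) proved superpolynomial bounds of this kind for convex hulls, and Takata (2007) for minimal hitting sets. By contrast, maximal independent sets can be listed efficiently by adding vertices in any order (Tsukiyama, Ide, Ariyoshi, & Shirakawa, 1977). This corresponds to frameworks whose attacks are all mutual.

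Kröll, Pichler, and Woltran (2017) classify the complexity of enumerating extensions. Hardness results of that kind rest on complexity assumptions, and they leave open that a good agenda exists but is hard to find. Proposition 7 is unconditional, but it applies only to methods that list the extensions of the successive subframeworks.

Finally, stable extensions are the kernels of the reversed digraph. Digraphs with no kernel whose proper induced subdigraphs all have one were studied by Galeana-Sánchez and Neumann-Lara (1986), among others. Our frameworks are critical in a quantitative sense: deleting any vertex creates almost the largest possible number of kernels, on the scale of the exponent.

We leave three questions open.

1. What is the exact coefficient of $\sqrt n$? We have not tried to optimize the constants $1/4$ and $33$.
2. For batches of size $k$ with $2\le k<n^{2/3}$, can the term $n^{2/3}$ in Proposition 8 be replaced by $\sqrt n$?
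3. What is the complexity of computing $w(\mathcal G)$ and $\ell(\mathcal G)$?

## Appendix A. Proofs

Say that two sets are *in conflict* if their union is not conflict-free. A conflict-free union of two admissible sets is admissible. Hence distinct preferred extensions are in conflict. Moreover, admissible sets that are pairwise in conflict lie in distinct preferred extensions.

**Lemma 1** *Let $X$ be an argument of $\mathcal G$. At most $\mathrm{pr}(\mathcal G-X)$ preferred extensions omit $X$, and at most $\mathrm{pr}(\mathcal G-N[X])$ contain $X$.*

**Proof of Lemma 1:** The preferred extensions that omit $X$ are admissible in $\mathcal G-X$ and pairwise in conflict. This gives the first bound.

If a preferred extension $\mathcal E$ contains $X$, then $\mathcal E\setminus\{X\}$ avoids $N[X]$. It is admissible in $\mathcal G-N[X]$, because $X$ attacks nothing there. These sets are still pairwise in conflict, since $X$ is in conflict with no member of any of them. This gives the second bound. □

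### Proofs Related to Section 3

**Proof of Proposition 2:**

1. Let $\mathcal E$ be an extension of $\mathcal G-Z$, and suppose that $Z$ has no one-way attack on a member of $\mathcal E$. Then either $\mathcal E$ attacks $Z$, or $Z$ is in conflict with no member of $\mathcal E$. In both cases $\mathcal E$ is admissible in $\mathcal G$, which settles the preferred semantics. If $\mathcal E$ is stable in $\mathcal G-Z$, then $\mathcal E$ in the first case, and $\mathcal E\cup\{Z\}$ in the second, is stable in $\mathcal G$.
2. Distinct extensions of $\mathcal G_{i-1}$ are in conflict, so no extension of $\mathcal G_i$ includes two of them. Thus $e(\mathcal G_{i-1})$ is at most $e(\mathcal G_i)$ plus the number of extensions discarded at step $i$. Sum these inequalities from any stage to the last. □

**Proof of Proposition 3:** Let $\mathcal E$ be the grounded extension, and let $B$ be the set of arguments neither in $\mathcal E$ nor attacked by it. Each member of $B$ has an attacker in $B$, since otherwise it would belong to $\mathcal E$.

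Suppose $B\ne\varnothing$. In the framework induced on $B$, take a strongly connected component that receives no attack from the rest of $B$. It has at least two arguments and no odd-length cycle, so it is bipartite, with classes $B_1$ and $B_2$. Each class attacks every member of the other. Hence $\mathcal E\cup B_1$ and $\mathcal E\cup B_2$ are admissible and in conflict. By Proposition 1, this contradicts $e(\mathcal G)=1$. So $\mathcal E$ is stable.

Present the members of $\mathcal E$ first. While this is done, there are no attacks, and the unique extension grows. In each later $\mathcal G_i$, the set $\mathcal E$ is stable. It is also included in the grounded extension of $\mathcal G_i$, by induction on the construction of $\mathcal E$, because all the defenders used belong to $\mathcal E$. So $\mathcal E$ is the unique extension of $\mathcal G_i$. □

**Proof of Proposition 4:** By induction, it suffices to find $Z$ with $e(\mathcal G-Z)\ge e(\mathcal G)/2$. If there is no attack, any $Z$ will do. Otherwise, take two arguments in conflict. One of them, $Z$, is omitted by at least half of the extensions. Under the preferred semantics, apply Lemma 1. Under the stable semantics, the extensions that omit $Z$ are stable in $\mathcal G-Z$. □

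### Proofs Related to Section 4.1

**Proof of Proposition 5:** Put $\varphi(\mathcal G)=n-\mu(\mathcal G)/16$. Deleting an argument lowers $\mu$ by at most $1$, so it lowers $\varphi$ by at least $15/16$. Let $\rho=1.383$. Then
$$\rho<2^{15/32}\le\beta^{15/16},\qquad \rho^{-1}+\rho^{-4}<1,\qquad \rho+1<\rho^3 .$$

We prove $\mathrm{pr}(\mathcal G)\le\beta^{\varphi(\mathcal G)}$ by induction on $n$. The cases $n\le1$ are clear. Over the components of the conflict graph, $\mathrm{pr}$ is multiplicative and $\varphi$ is additive, so we may assume that this graph is connected.

If some argument $X$ has at least three neighbours, Lemma 1 gives
$$\mathrm{pr}(\mathcal G)\le \mathrm{pr}(\mathcal G-X)+\mathrm{pr}(\mathcal G-N[X])\le(\rho^{-1}+\rho^{-4})\,\beta^{\varphi(\mathcal G)}.$$

Otherwise the conflict graph is a path or a cycle. Two mutually attacking arguments have $\mu=0$ and $\mathrm{pr}=2\le\beta^2$. Three pairwise mutually attacking arguments occur only if $b=3$, and they have $\mu=0$ and $\mathrm{pr}=3=\beta^3$. In the remaining cases we show $\mathrm{pr}(\mathcal G)\le\rho^n$. This suffices because $\varphi(\mathcal G)\ge15n/16$.

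- A single one-way attack gives $\mathrm{pr}=1$.
- In a triangle with a one-way attack on $Y$, admissible sets have at most one member and $\{Y\}$ is not admissible. So $\mathrm{pr}\le2\le\rho^3$.
- Let $a_0=a_1=1$, $a_2=2$ and $a_n=a_{n-2}+a_{n-3}$ for $n\ge3$. Applying Lemma 1 to the second vertex shows inductively that $\mathrm{pr}\le a_n$ for a path with $n$ vertices. We have $(a_3,a_4,a_5)=(2,3,4)$.
- For a cycle with $n\ge4$ vertices, Lemma 1 gives $\mathrm{pr}\le c_n:=a_{n-1}+a_{n-3}$. We have $(c_4,c_5,c_6)=(3,5,6)$, and $c_n=c_{n-2}+c_{n-3}$ for $n\ge7$.

Now $\rho^3>2.6$, $\rho^4>3.6$, $\rho^5>5.05$ and $\rho^6>6.9$. Since $\rho+1<\rho^3$, induction gives $a_n\le\rho^n$ for $n\ge3$ and $c_n\le\rho^n$ for $n\ge4$. □

**Proof of Proposition 6:** Let $Z$ maximize $\lambda$, and put $D=\lambda(Z)$. We claim that adding $Z$ to $\mathcal G-Z$ discards at most $n\beta^{\,n-\sqrt n/4}$ extensions. If $D=\infty$, it discards none, by Proposition 2. So assume that $D$ is finite, in which case $D\ge2$.

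*Case $D\ge\sqrt n/4$.* Each discarded extension contains a one-way target $Y$ of $Z$, and there are fewer than $n$ such targets. Apply Lemma 1 in $\mathcal G-Z$, noting that $Z\in N[Y]$. With Proposition 5, it shows that at most $\mathrm{pr}(\mathcal G-N[Y])\le\beta^{n-D}$ extensions contain a given $Y$. The claim follows.

*Case $D<\sqrt n/4$.* By the choice of $Z$, every argument $X$ has a one-way target $f(X)$ with $|N[f(X)]|\le D$. The $n$ edges $\{X,f(X)\}$ are distinct, because the attacks are one-way. In the graph that they form, a vertex in the image of $f$ has degree at most $D-1$, and every other vertex has degree $1$.

By the theorem of Vizing (1964), the edges of a simple graph of maximum degree $\Delta$ can be partitioned into at most $\Delta+1$ matchings. Hence $\mu(\mathcal G)\ge n/D>4\sqrt n$. By Proposition 5,
$$e(\mathcal G-Z)\le\beta^{\varphi(\mathcal G-Z)}\le\beta^{\varphi(\mathcal G)}\le\beta^{\,n-\sqrt n/4},$$
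and the claim follows again.

The class $\mathcal C_b$ is closed under deleting arguments, so the claim applies at every step. The loss is therefore at most
$$\sum_{i=1}^n i\,\beta^{\,i-\sqrt i/4}\le n^2\beta^{\,n-\sqrt n/4}.$$
The bound on the width follows from Proposition 2. □

### Proofs Related to Sections 4.2 to 4.4

Lemmas 2 to 4 hold for both versions of Definition 5.

**Lemma 2** *Under condition (1), a board framework exists. It belongs to $\mathcal C_b$ and satisfies $bt\ge n-8sm-32k-5$.*

**Proof of Lemma 2:** A board of order $h$ has at most $4h$ selectors. Since $m_j\le sm/2^j+8$, there are at most $8sm+32k$ selectors in all. Take $2$, $3$ or $4$ guards if $b=3$, and $4$ or $5$ guards if $b=2$, so that the number of remaining arguments is divisible by $b$. This gives the bound on $bt$.

Level $0$ has at most $4sm\le8m_1$ selectors. For $1\le j<k$, level $j$ has at most $4m_j\le8m_{j+1}$ selectors. Place them in the first eight columns of the next level.

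On level $0$, first place the guards on the diagonal of one board. Then place the other arguments one by one. On each board, (P2) and (P3) forbid at most seven rows and seven columns. This leaves at least $s(m-7)^2\ge n$ cells, and fewer than $n$ cells are occupied, so a cell is always available.

If $b=2$, all attacks join the two sides, so there is no odd-length cycle. □

Let $Z$ be placed in row $r$ and column $c$. We write $C(Z)$ for the set of all selectors of $r$ and of $c$. By (P1), $Z\notin C(Z)$.

**Lemma 3**

1. *Opposite selectors of distinct lines are in conflict, unless these lines cross in an occupied cell.*
2. *$C(Z)$ is conflict-free. The arguments that it attacks are exactly the members of $K(r)$ and the controls outside $C(Z)\cup\{Z\}$. It does not attack $Z$.*
3. *$Z$ attacks a member of $C(Z)$.*

**Proof of Lemma 3:**

1. Suppose that the lines do not cross in an occupied cell and that neither selector attacks the other. Then exception (a) applies in both directions, so each selector is placed on the line of the other. Their levels satisfy $j'\equiv j+1$ and $j\equiv j'+1$ modulo $k+1$. This is impossible since $k+1\ge3$.

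2. The set $C(Z)$ is conflict-free by exception (b). The block arguments that it attacks are those of $K(r)$, by (R4). Let $Y$ be a control outside $C(Z)\cup\{Z\}$. Both $r$ and $c$ have a selector opposite to $Y$.

   - Suppose $Y$ is a selector of a line on the board of $r$ and $c$. Then $Y$ is not placed on this board. Its line is distinct from and parallel to one of $r$ and $c$, and a selector of that one attacks $Y$.
   - Suppose $Y$ is a selector of a line on another board. Only exception (a) could apply. As $Y\ne Z$, it does not apply to both $r$ and $c$.
   - Suppose $Y$ is a row guard. By (P2), it is not placed on $c$, so a selector of $c$ attacks it. Likewise, a selector of $r$ attacks $Y$ if it is a column guard.

   If $Z$ is a control, exception (a) protects it from $C(Z)$. If $Z$ is a block argument, it attacks only its mates, which are not on $r$, and selectors of level $0$, which are placed on level $1$. Also, $Z$ is itself on $r$. So $Z\notin K(r)$ in either version.

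3. Let $Y$ be the selector of $c$ opposite to $Z$. If $Z$ is a guard or a block argument, it attacks $Y$ by (R1) or (R2). If $Z$ is a selector of level $j$, then $Y$ has level $j+1$ and is placed on level $j+2\not\equiv j$. So no exception in (R3) applies, and $Z$ attacks $Y$. □

**Lemma 4** *If $b=3$, the only extension of a board framework is the set consisting of the chief. If $b=2$, its extensions are the two sides.*

**Proof of Lemma 4:** We first show that *no admissible set without guards meets every side*. Suppose that $\mathcal S$ is such a set.

Fix a side. A member of $\mathcal S$ on this side is attacked by an opposite row guard, which $\mathcal S$ must attack in turn. Block arguments and row selectors do not attack row guards. So $\mathcal S$ contains a column selector on this side. In the same way, it contains a row selector on this side.

By Lemma 3.1, opposite selectors of distinct rows are in conflict. As $\mathcal S$ has a row selector on every side, its row selectors are exactly the selectors of one row $r$. Likewise, its column selectors are exactly those of one column $c$. By Lemma 3.1 again, $r$ and $c$ cross in a cell occupied by some argument $Z$. Thus the controls in $\mathcal S$ form the set $C(Z)$.

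By Lemma 3.3, $Z$ attacks $\mathcal S$, so some $Y\in\mathcal S$ attacks $Z$. By Lemma 3.2, $Y$ is not in $C(Z)$, so it is a block argument. But then $Y\in K(r)$, and $C(Z)$ attacks $Y$. This contradicts the fact that $\mathcal S$ is conflict-free.

Now let $b=3$. We have shown that a non-empty admissible set contains a guard. A guard is in conflict with every other argument, so this set is a singleton. The chief has a one-way attack on every other guard, so the singleton consists of the chief. This set is stable, so it is the only extension under both semantics.

Let $b=2$. Each side is stable, since it is conflict-free and contains a guard. A conflict-free set that meets both sides contains no guard, so it is not admissible. Thus every admissible set is included in a side. □

**Lemma 5** *Let $\mathcal G$ be a board framework.*

1. *In the basic version, $\mathcal G-Z$ has at least $b^{\,t-8m}$ stable extensions for every argument $Z$.*
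2. *In the robust version, $\mathcal G-U$ has at least $b^{\,t-m^2-k}$ stable extensions whenever $1\le|U|\le k$.*

**Proof of Lemma 5:** In the basic version, put $U=\{Z\}$. Then $C(Z)\cap U=\varnothing$.

In the robust version, we choose $Z\in U$ with this same property. If $U$ contains no selector, any $Z\in U$ will do. Otherwise, $U$ contains selectors of some but not all of the $k+1$ levels. So, for some $j$, it contains a selector $Z$ of level $j$ and none of level $j+1$. The members of $C(Z)$ have level $j+1$, as required.

Let $r$ and $c$ be the row and the column on which $Z$ is placed. For each block $T$, put $T'=T\setminus(U\cup K(r))$.

*Claim: if $T'$ is non-empty, it has a member that is not placed on $c$.*

This is clear if $c$ is not on level $0$. In the robust version, every block argument on $c$ is $Z$ or belongs to $K(r)$, so no member of $T'$ is on $c$.

In the basic version, suppose that $Y\in T'$ is placed on $c$. Then $Y$ is not on $r$, since $Y\ne Z$. No mate of $Y$ is on $r$, since $Y\notin K(r)$. So $T$ has no member on $r$, and in particular $Z\notin T$. On level $0$, the only arguments attacked by block arguments are their mates. Hence $K(r)$ consists of mates of arguments on $r$, and $T'=T$. By (P3), any mate of $Y$ proves the claim.

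Form a set $\mathcal S$ by adding to $C(Z)$ one member, not placed on $c$, of each non-empty $T'$. The added arguments are not attacked by $C(Z)$, since they are outside $K(r)$. They do not attack $C(Z)$, since they are not on $c$. Different blocks do not interact. So $\mathcal S$ is conflict-free, and it avoids $U$.

By Lemma 3.2, $C(Z)$ attacks all of $K(r)$ and every other control of $\mathcal G-U$. Each remaining block argument of $\mathcal G-U$ is attacked by its chosen mate. Thus $\mathcal S$ is stable in $\mathcal G-U$.

A block offers $b$ choices unless it meets $U$, meets $K(r)$, or has a member on $c$. We count these exceptional blocks.

- Suppose $r$ is on level $0$. In the basic version, each exceptional block has a member on $r$ or on $c$, so there are at most $2m$. In the robust version, each meets $U$ or has a member on the board of $r$, so there are at most $m^2+k$.
- Suppose $r$ is on level $1$. It holds at most eight selectors, each attacked by at most $m$ block arguments. So $|K(r)|\le8m\le m^2$.
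- Suppose $r$ is on another level. Then $K(r)=\varnothing$.

In the last two cases, no block argument is on $c$. The set $U$ meets no block in the basic version, and at most $k$ blocks in the robust version. Both bounds follow. □

**Proof of Proposition 7:** Take the basic version with $s=1$, $k=2$ and $m=\lceil\sqrt n\rceil+7$. Condition (1) holds for large $n$. Lemma 4 gives item 1. Since $b=\beta^b$ and $b\le3$, Lemmas 2 and 5 give
$$e(\mathcal G-Z)\ \ge\ \beta^{\,bt-24m}\ \ge\ \beta^{\,n-32m-69}\ \ge\ \beta^{\,n-33\sqrt n}$$
for large $n$. □

**Proof of Proposition 8:** Take the robust version with $s=\lceil n^{1/3}\rceil$ and $m=s+7$. Since $k\le n/35$, condition (1) holds for all $n$ above a threshold independent of $k$. Lemma 4 gives the extensions of $\mathcal G$. Lemmas 2 and 5 give
$$e(\mathcal G-U)\ \ge\ \beta^{\,bt-3m^2-3k}\ \ge\ \beta^{\,n-35k-(8sm+3m^2+5)}.$$
Finally, $8sm+3m^2+5=(11+o(1))\,n^{2/3}$, which is at most $12n^{2/3}$ for large $n$. □

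**Proof of Corollary 1:** The upper bounds in the first two rows follow from Proposition 6, whose bound on the loss does not depend on $e(\mathcal G)$. The lower bounds follow from Proposition 7 and the inequality $\ell(\mathcal G)\ge w(\mathcal G)-e(\mathcal G)$ given by Proposition 2. The last row is Proposition 3. □
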